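\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}

\title{Short Proofs of the CaRT Safety and Robust Tracking Theorems by Completing Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
CaRT, due to Tsukamoto, Rivi\`ere, Choi, Rahmani, and Chung, passes a learned multi-agent policy through a safety filter and then a robust filter. We reprove its three theorems by completing squares. For the safety filter, a collision would force some velocity error to blow up in finite time, and a one-line estimate for each agent rules this out. For the robust filter, two differential inequalities give the tracking bound and the probability of safety. They need only a uniform lower bound on the inertia matrix, in place of the original lower, upper, and derivative bounds. As in the original work, we assume that solutions exist and that initial errors have finite second moments. We also make explicit two conditions on the nominal motion: neighbor changes do not accumulate, and the barrier is defined when an object is first sensed. The control-affine theorem keeps its original metric and actuation hypotheses, and one misprint in the robust filter is corrected.
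\end{abstract}

\section{Introduction}
A learned motion planner can coordinate a large team in real time, but its training does not certify that the agents avoid each other. CaRT~\cite{cart} supplies a certificate in two layers. A safety filter turns the learned input into a collision-free nominal trajectory, for Lagrangian systems~\cite[Thm.~1]{cart} and for control-affine systems~\cite[Thm.~2]{cart}. A robust filter then keeps a disturbed Lagrangian system close to that trajectory, and hence safe with positive probability~\cite[Thm.~3]{cart}.

This paper gives a simpler proof of the resulting guarantee. The second layer rests on the first, so we prove all three theorems, using no result of~\cite{cart}. Throughout, solutions are assumed to exist, neighbor changes of the nominal motion do not accumulate, and each barrier term is defined when it first appears (Assumptions~\ref{as_solution} and~\ref{as_sensing}).

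\subsubsection*{Contributions}
First, we prove nominal safety without a Lyapunov function for the team. The squared velocity error $V$ of an agent with velocity $v$ satisfies $\dot V\le\|v\|^2/2$, whatever the other agents do. It therefore cannot blow up in finite time, as a collision would require. Under the metric and actuation hypotheses of~\cite{cart}, control-affine agents satisfy the same inequality with an extra term linear in $V$. This term is harmless here, whereas it invalidates a decrease estimate in the original proof (Remark~\ref{rem_gap}).

Second, we shorten the stochastic analysis, where the saving is largest. The proof in~\cite{cart} estimates a generator using five uniform constants, tunes an auxiliary parameter, and imposes a threshold on the gain. It then applies Dynkin's formula and a Gronwall-type lemma, passes to first moments, and integrates a second error system. We instead integrate two differential inequalities. Of the five constants, only the lower inertia bound remains, and the estimate holds for all positive gains. For initial errors with finite second moments, it bounds the collision probability both at one time and over a whole horizon. The robust filter is read with the correction in Remark~\ref{rem_misprint}.

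\subsubsection*{Related Work}
The safety proof in~\cite{cart} follows the backstepping argument of GLAS~\cite{glas}: the barrier is added to the squared velocity errors, and the cross terms cancel. Combined functions of this kind also underlie~\cite{verginis,molnar}. Deducing a constraint from the boundedness of a signal that diverges at its boundary is the principle of funnel and prescribed performance control~\cite{funnel,ppc}; see~\cite{lanza} for its relation to barrier functions. Verginis and Dimarogonas~\cite[Sec.~4.1]{verginis} likewise infer collision avoidance from a bounded potential gradient, which they obtain from a combined Lyapunov function. We borrow this principle and obtain the bound agent by agent.

Our energy identity is the It\^o form of the computation of Slotine and Li~\cite{slotine}, and integrating it to bound an output is the usual dissipativity argument~\cite{willems}. Mean-square tracking for stochastic Lagrangian systems is studied in~\cite{cui,cvstem}. Passing from a tube around a nominal trajectory to safety is also standard. Sharper tail estimates for other classes of systems appear in~\cite{pham,liu}. Our contribution is the short route to the CaRT theorems, not these tools.

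\subsubsection*{Notation}
We write $\|\cdot\|$ for the Euclidean or induced norm, $\|\cdot\|_F$ for the Frobenius norm, $\|z\|_A^2=z^\top Az$, and $[a]^+=\max\{a,0\}$. The agent index is dropped in computations about one agent. Differential inequalities hold for almost every $t$. \emph{Completing the square} means using
\begin{equation}
2y^\top z-c\|y\|^2\le\|z\|^2/c,\qquad c>0. \label{square}
\end{equation}

\section{Problem Formulation}
There are $N$ agents and finitely many static obstacles. Agent $i$ has state $x^i=(p^i,v^i)\in\mathbb{R}^{2n}$, with $\dot p^i=v^i$ and
\begin{equation}
\begin{split}
&M^i(p^i)\,\dd v^i+(C^iv^i+G^i+D^i)\,\dd t\\
&\qquad=(u^i+d^i)\,\dd t+\Gamma^i\,\dd W^i.
\end{split}\label{lagrange}
\end{equation}
The functions $M^i(p^i)\succ0$, $C^i(x^i)$, $G^i(p^i)$, and $D^i(x^i)$ are smooth, and $\dot M^i-2C^i$ is skew-symmetric. Each $W^i$ is a Wiener process, and the disturbances satisfy $\|d^i\|\le\bar d^i$ and $\|\Gamma^i\|_F\le\bar\gamma^i$. The system is \emph{nominal} if all $d^i$ and $\Gamma^i$ vanish. We also treat nominal control-affine agents,
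\begin{equation}
\dot v^i=f^i(p^i,v^i,t)+B^i(p^i,v^i,t)u^i, \label{affine}
\end{equation}
with smooth $f^i$ and $B^i$.

A \emph{pair} consists of an agent $i$ and another agent or obstacle $j$, and $p^{ij}=p^j-p^i$. The team is \emph{safe} at time $t$ if $\|p^{ij}(t)\|\ge r_s$ for every pair, where $r_s>0$ is given. The learned inputs $u_\ell^i$ are arbitrary. From the existence and uniqueness hypothesis in~\cite[Sec.~II]{cart}, we keep only existence.

\begin{assumption}\label{as_solution}
The closed-loop trajectories are defined for all $t\ge0$. They are continuous It\^o processes, locally absolutely continuous in the nominal case.
\end{assumption}

\subsection{Optimality of the Filters}
Each CaRT filter projects an input $a$ onto a half-space:
\[
\Pi(a;\bar u,z)=a-\mu z,\qquad
\mu=\frac{[(a-\bar u)^\top z]^+}{\|z\|^2},
\]
with $\mu=0$ if $z=0$. The next standard fact settles feasibility and optimality in all three theorems.

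\begin{lemma}\label{lem_projection}
The problem
\begin{equation}
\min_u\|u-a\|^2\quad\text{s.t.}\quad(u-\bar u)^\top z\le0 \label{qp}
\end{equation}
is feasible, and $u^*=\Pi(a;\bar u,z)$ is its unique solution.
\end{lemma}
\begin{proof}
If $\mu=0$, then $u^*=a$ is feasible. Otherwise $(u^*-\bar u)^\top z=0$, so $u^*$ is feasible and every feasible $u$ has $(u-u^*)^\top(u^*-a)=-\mu(u-\bar u)^\top z\ge0$. Hence $\|u-a\|^2\ge\|u-u^*\|^2+\|u^*-a\|^2$.
\end{proof}

\subsection{Energy of a Velocity Error}
For a reference velocity $w$, put $Y(w)=M\dot w+Cw+G+D$, with the coefficients evaluated at the agent's state.

\begin{lemma}\label{lem_energy}
Let $w$ be adapted and locally absolutely continuous, and let $z=v-w$. Along~\eqref{lagrange},
\begin{align*}
\dd\|z\|_M^2={}&\bigl(2z^\top(u-Y(w)+d)+\tr(\Gamma^\top M^{-1}\Gamma)\bigr)\dd t\\
&+2z^\top\Gamma\,\dd W.
\end{align*}
\end{lemma}
\begin{proof}
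By~\eqref{lagrange}, $M\,\dd z=(u-Y(w)+d-Cz)\dd t+\Gamma\,\dd W$. Since $\dot p=v$, the matrix $M(p(t))$ is $C^1$ in $t$ and contributes no second-order term to It\^o's formula. That formula gives the stated expression plus $z^\top(\dot M-2C)z\,\dd t$, which is zero.
\end{proof}

\section{Safety Filter}
This section concerns nominal systems. We reduce safety to a finite-time bound on the velocity errors, and then verify the bound for both classes of dynamics.

\subsection{Multi-Agent Safety from Bounded Errors}
A pair is \emph{sensed} when $\|p^{ij}\|\le r_{\rm sen}$, and $\mathcal S^i$ is the set of objects sensed by agent $i$. Fix $0\prec\Xi\preceq I$, gains $k_p,k_v>0$, and a margin $\Delta r_s>0$ with $\rho=r_s+\Delta r_s<r_{\rm sen}$. Following~\cite{cart}, define
\begin{gather*}
h(q)=\frac{\|q\|_\Xi-\rho}{r_{\rm sen}-\rho},\qquad
\psi^i=-\sum_{j\in\mathcal S^i}\log h(p^{ij}),\\
v_d^i=-k_p\nabla_{p^i}\psi^i,\qquad e_v^i=v^i-v_d^i.
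\end{gather*}
Derivatives are taken with $\mathcal S^i$ held fixed. Our goal is
\begin{equation}
h(p^{ij}(t))>0\ \text{ for all $t\ge0$ and all pairs sensed at $t$.} \label{goal}
\end{equation}
Since $\|q\|\ge\|q\|_\Xi$ and $r_{\rm sen}>\rho$, this gives $\|p^{ij}\|>r_s+\Delta r_s$ for every pair, sensed or not.

\begin{assumption}\label{as_sensing}
Along the nominal motion, each pair is sensed during closed time intervals, only finitely many of which meet any bounded time span. At the start of each such interval, $h(p^{ij})>0$.
\end{assumption}

The proofs in~\cite{cart} start from a safe state and differentiate as if the sets $\mathcal S^i$ never changed. In that setting, Assumption~\ref{as_sensing} is just initial safety. If an object entered with $h\le0$, its barrier term would be undefined. Accumulating neighbor changes are analyzed neither there nor here.

Call a bounded interval $[t_0,T)$ \emph{regular} if the sensed pairs do not change on it and all have $h>0$ there.

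\begin{lemma}\label{lem_collision}
Under Assumptions~\ref{as_solution} and~\ref{as_sensing}, if every $e_v^i$ is bounded on every regular interval, then~\eqref{goal} holds.
\end{lemma}
\begin{proof}
Otherwise, by continuity, there is a first time $T$ at which a sensed pair has $h\le0$. By Assumption~\ref{as_sensing}, that pair is sensed on some regular interval $[t_0,T)$. On this interval let $\psi=-\sum\log h(p^{ij})$, counting each sensed pair once. All terms are nonnegative and one diverges, so $\psi\to\infty$ as $t\uparrow T$.

Sensing is symmetric and $h$ is even, so $\nabla_{p^i}\psi=\nabla_{p^i}\psi^i$. Therefore
\begin{equation}
k_p\dot\psi=-\sum_i(v_d^i)^\top v^i=\sum_i(e_v^i-v^i)^\top v^i. \label{chain}
\end{equation}
The right side is bounded, because each $v^i$ is continuous on $[0,T]$. Thus $\psi$ is bounded, a contradiction.
\end{proof}

\subsection{Safety Filter for Lagrangian Systems}
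The safety filter of~\cite{cart} is $u_d=\Pi(u_\ell;\bar u_d,e_v)$, where
\[
\bar u_d=Y(v_d)+v_d-k_vMe_v.
\]

\begin{theorem}\label{thm_safe}
Let~\eqref{lagrange} be nominal, and let Assumptions~\ref{as_solution} and~\ref{as_sensing} hold. If every agent's input satisfies $(u-\bar u_d)^\top e_v\le0$, then~\eqref{goal} holds, so the team is always safe. This constraint is always feasible, and $u_d$ is the unique feasible input closest to $u_\ell$.
\end{theorem}
\begin{proof}
Let $V=\|e_v\|_M^2$. On a regular interval $[t_0,T)$, Lemma~\ref{lem_energy}, the constraint, and~\eqref{square} give
\begin{equation}
\dot V\le2e_v^\top v_d=2e_v^\top v-2\|e_v\|^2\le\|v\|^2/2. \label{key}
\end{equation}
Both $v$ and $M^{-1}$ are continuous on $[0,T]$, so $V$ and $e_v$ are bounded. Apply Lemmas~\ref{lem_collision} and~\ref{lem_projection}.
\end{proof}

\begin{remark}
The monotone quantity of~\cite{glas,cart} is not needed, but it is easily recovered. Since $e_v^\top v_d\le v^\top v_d$, \eqref{chain} and~\eqref{key} show that $2k_p\psi+\sum_iV^i$ does not increase on a regular interval. Thus $\psi$ stays bounded there even if the velocities are not known in advance to be bounded.
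\end{remark}

\subsection{Safety Filter for Control-Affine Systems}
For~\eqref{affine}, put $f_d=f(p,v_d,t)$ and let $A_d$ satisfy $A_de_v=f(p,v,t)-f_d$. Here $M(x,t)\succ0$ denotes a $C^1$ metric and $R(x,t)\succ0$ a continuous input weight, as in~\cite{cvstem}. Set $V=\|e_v\|_M^2$ and $b=B^\top Me_v$. (In~\cite{cart}, one symbol serves for both $b$ and $e_v$.) The filter is $u_d=\Pi(u_\ell;\bar u_d,b)$, where now
\[
\bar u_d=\frac{e_v^\top M(\dot v_d-f_d)+e_v^\top v_d}{\|b\|^2}\,b,
\]
with $\bar u_d=0$ if $b=0$.

\begin{assumption}\label{as_metric}
Along the motion of each agent,
\begin{equation}
\dot M+MA_d+A_d^\top M-2MBR^{-1}B^\top M\preceq-k_vM, \label{riccati}
\end{equation}
and whenever $b=0$,
\begin{equation}
-v_d^\top v+\dot V/2\le-\|v_d\|^2-k_vV/2. \label{unactuated}
\end{equation}
\end{assumption}

These are condition~(14) and Assumption~1 of~\cite{cart}. The term $-v_d^\top v$ is the rate of change of $k_p\psi^i$ due to agent $i$'s own motion, which is how that assumption is used in~\cite[Rem.~2 and Thm.~2]{cart}.

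\begin{theorem}\label{thm_affine}
Let Assumptions~\ref{as_solution}--\ref{as_metric} hold for~\eqref{affine}. If every agent's input satisfies $(u-\bar u_d)^\top b\le0$, then~\eqref{goal} holds, so the team is always safe. This constraint is always feasible, and $u_d$ is the unique feasible input closest to $u_\ell$.
\end{theorem}
\begin{proof}
On a regular interval $[t_0,T)$ we have $\dot e_v=A_de_v+f_d-\dot v_d+Bu$. If $b\ne0$, then~\eqref{riccati} and $b^\top u\le b^\top\bar u_d$ give
\[
\dot V\le2b^\top R^{-1}b+2e_v^\top v_d.
\]
If $b=0$, the same inequality follows from~\eqref{unactuated}. The matrices $M$, $B$, and $R^{-1}$ are bounded on $[0,T]$, so $2b^\top R^{-1}b\le LV$ for a constant $L\ge0$. Completing the square as in~\eqref{key} gives $\dot V\le LV+\|v\|^2/2$. Hence $e^{-Lt}V$ has derivative bounded above, so $V$ is bounded. So is $e_v$, since $M^{-1}$ is bounded on $[0,T]$. Apply Lemmas~\ref{lem_collision} and~\ref{lem_projection}.
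\end{proof}

\begin{remark}\label{rem_gap}
The proof of~\cite[Thm.~2]{cart} omits the term $b^\top R^{-1}b$ and concludes that its Lyapunov function decreases. This can fail. Take one agent with no neighbors, $\dot v=v+u$, $M=1$, $R=1/2$, $k_v=2$, and $u_\ell=0$. Assumption~\ref{as_metric} holds and the filter returns $u=0$, so that function, which equals $v^2/2$, grows whenever $v(0)\ne0$. The argument above tolerates such growth.
\end{remark}

\section{Robust Filter}
We now restore the disturbances in~\eqref{lagrange}. Let $p_d^i(t)$ and $u_d^i(t)$ be the positions and inputs of a nominal motion produced by the filter of Theorem~\ref{thm_safe}. For each agent choose gains $k_r>0$ and $\Lambda_r\succeq\lambda I$, with $\lambda>0$, and put
\begin{gather*}
\tilde p=p-p_d,\qquad v_r=\dot p_d-\Lambda_r\tilde p,\\
s=v-v_r,\qquad V_r=\|s\|_M^2.
\end{gather*}
The robust filter is
\begin{equation}
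u_r=\Pi(u_d(t);\bar u_r,s),\qquad\bar u_r=Y(v_r)-k_rMs. \label{robust}
\end{equation}

\begin{remark}\label{rem_misprint}
In~\cite{cart}, $\bar u_r$ is printed with $M\dot s+Cs$ in place of $M\dot v_r+Cv_r$. This must be a misprint. With noise, $\dot s$ does not exist. Without disturbances, substituting~\eqref{lagrange} would cancel $u$ from the constraint. Formula~\eqref{robust} is the Slotine--Li law~\cite{slotine}, which yields the decay of $V_r$ used in~\cite{cart}.
\end{remark}

The initial state may be random. We require that $\E[\|M(p(0))\|(1+\|x(0)\|^2)]<\infty$ for each agent, and call this \emph{finite initial moments}. For bounded $M$ it says that $x(0)$ has a finite second moment, which the bound in~\cite{cart} also needs.

\begin{theorem}\label{thm_robust}
Let the nominal motion satisfy the hypotheses of Theorem~\ref{thm_safe}, with any margin $0<\Delta r_s<r_{\rm sen}-r_s$. Let~\eqref{lagrange} be controlled by~\eqref{robust}, with Assumption~\ref{as_solution}, finite initial moments, and $M^i\succeq\underline m^iI$ for constants $\underline m^i>0$.

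(a) For each agent, put $c=k_r\underline m/2$ and $\beta=\bar d^{\,2}/c+\bar\gamma^2/\underline m$. For all $0\le\alpha\le\min\{k_r,\lambda\}$ and $T\ge0$,
\begin{multline}
\E\sup_{t\le T}e^{\alpha t}\|\tilde p(t)\|^2\le\E\|\tilde p(0)\|^2\\
+\frac1{\lambda c}\Bigl(\E V_r(0)+\beta\int_0^Te^{\alpha t}\dd t\Bigr). \label{bound}
\end{multline}

(b) For all $\delta,t_1>0$ there are gains such that, at each $t\ge t_1$, the team is safe with probability at least $1-\delta$. If every $\tilde p^i(0)=0$, one may take $t_1=0$, and one may also require safety throughout a given interval $[0,T]$ with that probability.

(c) The constraint $(u-\bar u_r)^\top s\le0$ is always feasible, and $u_r$ is the unique feasible input closest to $u_d(t)$.
\end{theorem}
\begin{proof}
Part (c) is Lemma~\ref{lem_projection}.

(a) Since $\dot{\tilde p}=s-\Lambda_r\tilde p$ and $\alpha\le\lambda$, completing the square gives
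\begin{equation}
\begin{split}
\frac{\dd}{\dd t}\bigl(e^{\alpha t}\|\tilde p\|^2\bigr)
&\le e^{\alpha t}\bigl(2\tilde p^\top s-\lambda\|\tilde p\|^2\bigr)\\
&\le e^{\alpha t}\|s\|^2/\lambda.
\end{split}\label{first}
\end{equation}
The constraint says that $s^\top(u-Y(v_r))\le-k_rV_r$, and $\alpha\le k_r$ gives $(2k_r-\alpha)V_r\ge2c\|s\|^2$. Write $\dd Z=2e^{\alpha t}s^\top\Gamma\,\dd W$. Lemma~\ref{lem_energy} and a second completed square give
\begin{equation}
\begin{split}
\dd(e^{\alpha t}V_r)
&\le e^{\alpha t}\Bigl(2s^\top d-2c\|s\|^2+\frac{\bar\gamma^2}{\underline m}\Bigr)\dd t+\dd Z\\
&\le e^{\alpha t}\bigl(\beta-c\|s\|^2\bigr)\dd t+\dd Z.
\end{split}\label{second}
\end{equation}
Integrate~\eqref{second} until time $T$ or until $\|s\|\ge\ell$, whichever comes first. The stopped integral of $\dd Z$ has a bounded integrand and therefore mean zero. Take expectations, drop the nonnegative terminal value, and let $\ell\to\infty$. By monotone convergence,
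\[
c\,\E\int_0^Te^{\alpha t}\|s\|^2\dd t\le\E V_r(0)+\beta\int_0^Te^{\alpha t}\dd t.
\]
By~\eqref{first}, the supremum in~\eqref{bound} is at most $\|\tilde p(0)\|^2+\lambda^{-1}\int_0^Te^{\alpha t}\|s\|^2\dd t$. This proves (a).

(b) By Theorem~\ref{thm_safe}, all nominal distances exceed $r_s+\Delta r_s$. The team is therefore safe whenever every $\|\tilde p^i\|\le\Delta r_s/2$. For $J=\{t\}$ or $J=[0,T]$, Markov's inequality gives
\begin{multline}
\Prob[\text{unsafe at some time in }J]\\
\le\frac4{(\Delta r_s)^2}\sum_i\E\sup_{\tau\in J}\|\tilde p^i(\tau)\|^2. \label{markov}
\end{multline}
Take $\Lambda_r=\lambda I$ and $k_r\ge\lambda$. With $\alpha=\lambda$ and $T=t$, \eqref{bound} yields the exponential tracking bound
\[
\E\|\tilde p(t)\|^2\le e^{-\lambda t}\,\E\|\tilde p(0)\|^2+\frac{\E V_r(0)+\beta/\lambda}{\lambda c}.
\]
A large $\lambda$ makes the first term as small as desired for all $t\ge t_1$. With $\lambda$ fixed, the second term tends to zero as $k_r\to\infty$, because $V_r(0)$ does not depend on $k_r$, $c\to\infty$, and $\beta$ decreases. If $\tilde p(0)=0$, the first term vanishes for all $t\ge0$, and the right side of~\eqref{bound} with $\alpha=0$ also tends to zero as $k_r\to\infty$. In each case~\eqref{markov} can be made at most $\delta$.
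\end{proof}

\begin{remark}
Theorem~3 of~\cite{cart} asserts a positive probability of safety at time $t$ for some gains and some margin, together with (c). Theorem~\ref{thm_robust} allows every admissible margin and any probability below one. At $t=0$, safety depends on the initial state alone, and~\eqref{markov} still applies. The derivative bounds on $M$ assumed in~\cite{cart} belong to the theory of general contraction metrics~\cite{cvstem}, whose arguments are driven directly by noise. An inertia matrix depends only on the position, which is why Lemma~\ref{lem_energy} does without them.
\end{remark}

\section{Conclusion}
Under the stated existence and sensing conditions, the CaRT guarantee for Lagrangian teams reduces to three completed squares. Inequality~\eqref{key} keeps the velocity errors finite, which excludes nominal collisions. Inequalities~\eqref{first} and~\eqref{second} keep the disturbed motion near the nominal one, given a lower inertia bound and finite initial moments. The first argument also proves the control-affine theorem under its original metric and actuation hypotheses.

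\end{document}
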